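# Exchange Rates between Laplace and Gaussian Noise in Differentially Private Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variants of private algorithms are often obtained by editing the sampling statements of a Laplace algorithm. We ask when this edit, or its reverse, is safe regardless of what the rest of the program does. We consider programs with $n$ edited samples whose $(\epsilon,\delta)$ guarantee survives public shifts of the sample means. These include all programs that post-process $n$ noisy query answers and are private on all real inputs. For fixed $\epsilon>0$ and $\delta<1$, we determine, as $n\to\infty$, the worst-case factor $\lambda$ by which the noise scale must grow. Replacing Laplace noise by Gaussian noise has a sharp threshold at $\lambda^2=2\ln n-5\ln\ln n+O(1)$. The reverse replacement is exponentially more expensive: its threshold is $\lambda=\Theta(n^{1/3}/\sqrt{\ln n})$, and we find the exact limiting privacy loss on this scale. Below either threshold, a loop-free program of polynomial size can be purely private before the edit and distinguish two adjacent inputs with probability tending to one after it.

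## 1 Introduction

Differential privacy [7, 8] limits how much the output distribution of a computation may depend on one individual's data. Most algorithms achieve it by adding Laplace or Gaussian noise to intermediate values. These values often remain hidden, and only the outcomes of a few comparisons are released. The resulting privacy proofs are delicate and usually depend on the chosen distribution.

Automated verification reflects this dependence. Some tools handle classes of Laplace programs with real inputs of unbounded length [3, 4]. For Gaussian noise, Bhusal, Chadha, Sistla and Viswanathan [1] introduced the loop-free language DiPGauss, in which either distribution can be sampled, together with a verifier for finite input domains. Their benchmarks are Laplace algorithms, such as the Sparse Vector Technique, Noisy Max and $k$-Min-Max, with some or all samples replaced by Gaussians. Each variant is verified afresh, one input length at a time.

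This paper studies the replacement itself. *If a program is private with one kind of noise, how much noise of the other kind keeps it private?*

To state the answer, suppose that $n$ sampling statements are edited and their scales are multiplied by $\lambda$. The scale of a Gaussian is its standard deviation. We call a program *robustly private* if its guarantee continues to hold when arbitrary public constants are added to the means of these samples. For a program that post-processes noisy query answers, this is ordinary privacy over all real answers. Without such a hypothesis, even arbitrarily large $\lambda$ can be unsafe (Section 4). Fix $\epsilon>0$ and $0\le\delta<1$. Let $\Delta_n$ be the least number such that every robustly $(\epsilon,\delta)$-private program is $(\epsilon,\Delta_n)$-private after the edit.

**Contributions.** Our first result concerns replacing Laplace noise by Gaussian noise (Theorem 7). Write
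$$\lambda^2=2\ln n-5\ln\ln n+x_n .$$
If $x_n\to+\infty$, then $\Delta_n\to\delta$, so asymptotically nothing is lost. If $x_n\to-\infty$, then $\Delta_n\to1$, so no guarantee survives. Theorem 5 gives an explicit upper bound for every $n$. The leading order of the upper bound can also be derived from a reduction of Lou, Bresler and Pananjady [9]. Our contribution in this direction is the second-order term and the matching lower bound.

Our main result concerns replacing Gaussian noise by Laplace noise (Theorem 12). Laplace noise has heavier tails and supports pure privacy, so this might seem the safer direction. In fact its cost is polynomial. If $\lambda\sim c\,n^{1/3}/\sqrt{\ln n}$, then
$$\Delta_n\longrightarrow 1-(1+e^\epsilon)\,\Phi\!\left(\Phi^{-1}\!\Big(\frac{1-\delta}{1+e^\epsilon}\Big)-\mu\right),\qquad \mu^2=\frac{\sqrt{3/2}}{\pi c^3},\tag{1}$$
where $\Phi$ is the standard normal distribution function. The limit decreases from $1$ to $\delta$ as $c$ increases from $0$ to $\infty$. The known reductions from Gaussian noise at polylogarithmic cost [10] require a smooth target density and do not cover this case.

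The asymmetry comes from where the two densities differ. A wide Gaussian fails to be a mixture of shifted Laplace densities only in its far tails, which are rarely sampled. A wide Laplace density fails to be a mixture of shifted Gaussians at its corner, which is its mode. Our upper bounds construct nearly optimal mixtures. Our lower bounds construct programs that detect the remaining difference and leak their input when they find it. These programs have one output bit and polynomial size in the syntax of DiPGauss. Before the edit they are private, in the ordinary sense, on all real inputs.

**Organization.** Section 2 fixes notation, Section 3 works through an example, and Section 4 defines the model. Section 5 reduces upper bounds to mixtures and lower bounds to detectors. Sections 6 and 7 treat the two directions. Section 8 discusses related work and Section 9 concludes.

## 2 Preliminaries

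For a density $p$ on $\mathbb R$, $p^n$ denotes the product density on $\mathbb R^n$. We write $*$ for convolution, $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$ for the Fourier transform, and $\|f\|$ for the $L^2$ norm. The notation $f\asymp g$ means that $f/g$ lies between positive constants.

**Gaussian distribution.** The letter $G$ denotes a standard normal variable, with density $\varphi$. We put $\varphi_\lambda(x)=\varphi(x/\lambda)/\lambda$. For $x>0$,
$$\Pr[|G|>x]\le2e^{-x^2/2},\qquad \varphi(x)(x^{-1}-x^{-3})\le1-\Phi(x)\le\varphi(x)\,x^{-1}.$$

**Laplace distribution.** The density with scale $b$ is $\ell_b(x)=e^{-|x|/b}/(2b)$. Its transform is $1/(1+b^2\xi^2)$. Hence
$$\ell_b*(f-b^2f'')=f\tag{2}$$
whenever $f'$ is absolutely continuous and $f,f',f''$ are integrable.

**Mixtures.** A *mixture of shifts of $p$* is a density $p*\nu$, where $\nu$ is a probability measure. If $\lambda<\lambda'$, then $\varphi_{\lambda'}$ is a mixture of shifts of $\varphi_\lambda$. Likewise $\ell_{\lambda'}=\ell_\lambda*\nu$, where $\nu$ is a point mass at $0$ with probability $(\lambda/\lambda')^2$ and has density $\ell_{\lambda'}$ otherwise. Both facts follow by taking transforms.

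**Distances.** Let $\mathrm{TV}(q,m)=\frac12\int|q-m|$ and $\chi^2(q,m)=\int(q-m)^2/m$. Since $1+\chi^2$ is multiplicative over products, Cauchy–Schwarz and the triangle inequality give
$$\mathrm{TV}(q^n,m^n)\le\min\Big\{n\,\mathrm{TV}(q,m),\ \tfrac12\sqrt{e^{n\chi^2(q,m)}-1}\Big\}.\tag{3}$$

**Approximate differential privacy.** Inputs come with an adjacency relation.

**Definition 1.** A randomized algorithm $P$ is *$(\epsilon,\delta)$-private* if
$$\Pr[P(u)\in F]\le e^\epsilon\Pr[P(u')\in F]+\delta$$
for all adjacent $(u,u')$ and all measurable sets $F$ of outputs. We write $\delta^*(P)$ for the least such $\delta$ at the given $\epsilon$.

Throughout, $\epsilon>0$ is the privacy budget, denoted $\epsilon_{\mathsf{prv}}$ in [1]. We fix $\delta\in[0,1)$ and put
$$\beta=\frac{1-\delta}{1+e^\epsilon}\in(0,\tfrac12).$$

## 3 Motivating Example: Noisy Max with Gaussians

**Algorithm 1: Noisy-Max-Gauss**

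```
Input: u[1..n]
for i = 1 to n:  y[i] ← N(u[i], σ)
output the index of the largest y[i]
```

Two inputs are adjacent if they differ by at most $1$ in every coordinate. For $\sigma=8$, the tool of [1] verifies $(0.5,0.01)$-privacy on $\{0,1\}^n$ for $n\le4$ and times out at $n=5$.

With Laplace noise of scale $b$, the same algorithm is $(2/b,0)$-private for every $n$ and all real inputs [5, 8]. Suppose that Gaussian noise could be written as Laplace noise plus an independent variable $t_i$. Conditioning on $t$ would turn Algorithm 1 into the Laplace algorithm on input $u+t$. Adding $t$ preserves adjacency, so privacy would follow.

No such decomposition is exact, but Theorem 5 bounds the error of an approximate one. With $\lambda=\sigma/b\ge1$, it shows that Algorithm 1 is private with budget $2\lambda/\sigma$ and error
$$(1+e^{2\lambda/\sigma})\cdot 2n\varphi(\lambda)/\lambda^3 .$$
Taking $\sigma=8$ and $\lambda=5.5$ gives $(1.375,0.01)$-privacy for all real inputs and all $n\le10^6$.

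This argument uses nothing about the maximum beyond the Laplace guarantee. We now determine how much any argument of this generality can achieve.

## 4 Program Syntax and Semantics

### 4.1 Marked samples

A DiPGauss program [1] is a loop-free program built from Gaussian and Laplace sampling, assignments, linear arithmetic with rational coefficients, and conditionals. Its inputs range over a finite domain in [1]. We also interpret the same syntax over real inputs.

We mark the $n$ sampling statements that are to be edited. The $i$th returns its mean plus $a_iz_i$, where $a_i>0$ is its original scale and $z_i$ is the noise. Unmarked samples are internal randomness. In particular, comparing an unmarked sample with its mean gives a fair coin.

Fixing the input $u$ and the vector $z\in\mathbb R^n$ determines a random output $P(u,z)$. From now on, a *program* is any such measurable randomized map. We write $P_p$ for the algorithm obtained by drawing $z$ from $p^n$. The two edits are
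$$P_{\ell_1}\mapsto P_{\varphi_\lambda}\qquad\text{and}\qquad P_\varphi\mapsto P_{\ell_\lambda}.$$

### 4.2 Robust privacy

**Definition 2.** For $t\in\mathbb R^n$, let $P^t(u,z)=P(u,z+t)$. The program $P$ is *robustly $(\epsilon,\delta)$-private under $p$* if $P^t_p$ is $(\epsilon,\delta)$-private for every $t$.

**Example 1.** A *query program* has inputs in $\mathbb R^n$, adjacency $\|u-u'\|_\infty\le1$, and the form $P(u,z)=f(u_1+a_1z_1,\dots,u_n+a_nz_n)$ for a randomized map $f$. A shift of the noise is a shift of the input, so robust privacy coincides with privacy. If a program also has samples centred at public thresholds, shifting those samples changes the thresholds. A guarantee for all real answers and all thresholds, such as the usual one for the Sparse Vector Technique [8], is therefore robust.

*Remark.* Robustness cannot simply be dropped. Consider a program that outputs its input bit if $|z_1|$ exceeds a large constant, and outputs a fair coin otherwise. It is $(\epsilon,0)$-private with the original noise. After either edit, it reveals the bit with probability tending to one as $\lambda\to\infty$. In particular, a privacy check on a finite input domain does not by itself supply our hypothesis.

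**Definition 3.** The *exchange loss* $\Delta_n(p\to q)$ is the supremum of $\delta^*(P_q)$ over all programs $P$ with $n$ marked samples that are robustly $(\epsilon,\delta)$-private under $p$.

We always have $\Delta_n\ge\delta$, because a program can ignore $z$ and output its input bit flipped with probability $\beta$.

## 5 Bounding the Exchange Loss

### 5.1 Upper bounds from mixtures

For adjacent inputs $(u,u')$ and a set $F$ of outputs, define
$$T(z)=\frac{\Pr[P(u,z)\notin F]+e^\epsilon\Pr[P(u',z)\in F]}{1+e^\epsilon}\in[0,1].$$
This is the weighted error of an attacker who guesses $u$ on seeing an output in $F$, as in the testing view of privacy [14]. For every density $q$,
$$\Pr[P_q(u)\in F]-e^\epsilon\Pr[P_q(u')\in F]=1-(1+e^\epsilon)\,\mathbb E_{q^n}T.\tag{4}$$

**Lemma 1.** *Let $P$ be robustly $(\epsilon,\delta)$-private under $p$, and let $m$ be a mixture of shifts of $p$. Then $\mathbb E_{m^n}T\ge\beta$ for every choice of $u,u',F$. Consequently $P_m$ is $(\epsilon,\delta)$-private, and for every density $q$,*
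$$\delta^*(P_q)\le\delta+(1+e^\epsilon)\,\mathrm{TV}(q^n,m^n).$$

*Proof.* By (4), robust privacy says that $\mathbb E_{p^n}T(z+t)\ge\beta$ for all $t$. Write $m=p*\nu$ and average over $t\sim\nu^n$. The remaining claims follow from (4) and $0\le T\le1$. ∎

**Lemma 2.** *Both $\Delta_n(p\to\varphi_\lambda)$ and $\Delta_n(p\to\ell_\lambda)$ are nonincreasing in $\lambda$. So are $\delta^*(P_{\varphi_\lambda})$ and $\delta^*(P_{\ell_\lambda})$ for every query program $P$.*

*Proof.* Let $q'$ be a mixture of shifts of $q$. If $P$ is robustly $(\epsilon,\delta)$-private under $p$, so is every $P^t$. Hence $P$ is robustly $(\epsilon,\Delta_n(p\to q))$-private under $q$, and Lemma 1 passes this guarantee to $P_{q'}$. The same argument applies to a query program, which is robustly $(\epsilon,\delta^*(P_q))$-private under $q$. ∎

### 5.2 Lower bounds from detectors

Put $n'=n-\lceil n^{3/4}\rceil$.

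**Definition 4.** A *detector for $p$* is a measurable function $D:\mathbb R^{n'}\to[0,1]$ such that
$$\beta\le\mathbb E_{p^{n'}}D(z+t)\le1-\beta\qquad\text{for all }t\in\mathbb R^{n'}.$$
Its *power* against $q$ is $\mathbb E_{q^{n'}}D(z)$.

A detector gives rise to the following query program.

**Algorithm 2: Probe(D)**

```
Input: u[1..n]
for i = 1 to n:  y[i] ← u[i] + z[i]
j ← 1 if the average of y[n'+1..n] exceeds 1/2, else 0
with probability D(y[1]−j, ..., y[n']−j) output j
otherwise output 1−j
```

**Lemma 3.** *If $D$ is a detector for $p$, then $P=\mathsf{Probe}(D)$ is $(\epsilon,\delta)$-private under $p$ on all real inputs. If $q$ has mean zero and variance $O(n^{2/3})$, and $D$ has power $\Pi$ against $q$, then*
$$\delta^*(P_q)\ge1-(1+e^\epsilon)(1-\Pi)-o(1).$$

*Proof.* The bit $j$ is independent of the first $n'$ samples. Condition on $j$ and apply Definition 4 with $t_i=u_i-j$. On every input, each output has probability in $[\beta,1-\beta]$ under $p$. Privacy follows from $1-\beta=e^\epsilon\beta+\delta$.

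Under $q$, the average defining $j$ has variance $o(1)$. On inputs $1^n$ and $0^n$, therefore, $j$ equals $1$ and $0$ respectively with probability $1-o(1)$. The output is $1$ with probability $\Pi+o(1)$ on $1^n$, and with probability $1-\Pi+o(1)$ on $0^n$. These inputs are adjacent, which gives the bound. ∎

*Remark.* Our detectors depend on at most three sums $\sum_i\psi(y_i)$, where each $\psi$ is a rational step function with a description of polynomial size. Conditionals evaluate $\psi$, linear assignments accumulate the sums, and fair coins implement the final choice. The resulting programs thus have polynomial size in the syntax of DiPGauss.

## 6 Replacing Laplace Noise by Gaussian Noise

### 6.1 A mixture

We replace the tails of the Gaussian by tangent exponentials. The result is Huber's density [17].

**Lemma 4.** *For $\lambda\ge1$ there is a mixture $m$ of shifts of $\ell_1$ with*
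$$\mathrm{TV}(\varphi_\lambda,m)\le2\varphi(\lambda)/\lambda^3,\qquad\chi^2(\varphi_\lambda,m)\le18\varphi(\lambda)/\lambda^5.$$

*Proof.* By rescaling, it suffices to approximate $\varphi$ by a mixture of shifts of $\ell_{1/\lambda}$. Let
$$H(x)=\begin{cases}\varphi(x)&|x|\le\lambda,\\ \varphi(\lambda)e^{-\lambda(|x|-\lambda)}&|x|>\lambda.\end{cases}$$
The derivative of $H$ is continuous at $\pm\lambda$. The function $H-H''/\lambda^2$ vanishes for $|x|>\lambda$ and equals $(1+(1-x^2)/\lambda^2)\varphi(x)\ge0$ for $|x|<\lambda$. Also $\int H=1+\zeta$, where
$$0\le\zeta=2\big(\varphi(\lambda)/\lambda-1+\Phi(\lambda)\big)\le2\varphi(\lambda)/\lambda^3<\tfrac12.$$
By (2), $m=H/(1+\zeta)$ is a mixture of shifts of $\ell_{1/\lambda}$.

For $s\ge0$ we have $\varphi(\lambda+s)=H(\lambda+s)e^{-s^2/2}$. Thus $m\ge\varphi/(1+\zeta)$, which gives $\mathrm{TV}(\varphi,m)\le\zeta$. Moreover,
$$B:=\int\frac{(H-\varphi)^2}{H}\le2\varphi(\lambda)\int_0^\infty e^{-\lambda s}\frac{s^4}{4}\,ds=\frac{12\varphi(\lambda)}{\lambda^5}.$$
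Since $\int\varphi^2/H=1-\zeta+B$, we obtain $\chi^2(\varphi,m)=(1+\zeta)(1-\zeta+B)-1\le\frac32B$. ∎

Lemma 1, Lemma 4 and (3) give the bound used in Section 3.

**Theorem 5.** *Let $P$ have $n$ marked samples and be robustly $(\epsilon,\delta)$-private under $\ell_1$. For $\lambda\ge1$, the algorithm $P_{\varphi_\lambda}$ is $(\epsilon,\delta+(1+e^\epsilon)\gamma)$-private, where*
$$\gamma=\min\Big\{\frac{2n\varphi(\lambda)}{\lambda^3},\ \frac12\sqrt{e^{18n\varphi(\lambda)/\lambda^5}-1}\Big\}.$$

### 6.2 A detector

Fix $x\in\mathbb R$ and let $\lambda^2=2\ln n-5\ln\ln n+x$. Then
$$n\varphi(\lambda)/\lambda^5\longrightarrow\theta:=e^{-x/2}/(8\sqrt\pi).\tag{5}$$

**Lemma 6.** *There is an absolute constant $C$ such that, for each $x$ and all large $n$, some set $A\subseteq\mathbb R^{n'}$ satisfies*
$$\Pr_{\ell_1^{n'}}[z+t\in A]\le C/\theta\ \text{ for all }t,\qquad\Pr_{\varphi_\lambda^{n'}}[z\in A]\ge1-C/\theta.$$

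*Proof.* Write $q=\varphi_\lambda$, $y_0=\lceil\lambda^2\rceil+1$ and $I=[y_0,y_0+1]$. Let $g(y)=(y-y_0)^3(y_0+1-y)^3$ on $I$, and $g=0$ elsewhere. The function $\psi_0=g''-g$ is Lipschitz, is supported on $I$, and satisfies $|\psi_0|<\frac12$. By (2),
$$\mathbb E_{\ell_1}\psi_0(z+t)=-g(t)\le0\qquad\text{for all }t\in\mathbb R.\tag{6}$$

On $I$ we have $q\asymp\varphi(\lambda)/\lambda$ with absolute constants, and
$$q''-q=(y^2/\lambda^4-1/\lambda^2-1)\,q\ge q/\lambda^2.$$
Put $\rho=\int_Iq$. Integrating by parts gives, for an absolute constant $c_1>0$,
$$\mathbb E_q\psi_0=\int g\,(q''-q)\ge c_1\rho/\lambda^2.\tag{7}$$

Choose a rational step function $\psi$, supported on $I$, that is uniformly within $n^{-2}$ of $\psi_0$. Define
$$S=\sum_{i\le n'}\psi(y_i),\qquad N=\#\{i\le n':y_i\in I\},\qquad M=n'\rho,\qquad\tau=\frac{c_1M}{2\lambda^2},$$
and let $A=\{y:S>\tau,\ N\le2M\}$. By (5), $M\asymp\theta\lambda^4$. Hence $\tau\to\infty$, and both $1/M$ and $M/\tau^2$ are $O(1/\theta)$. For independent coordinates, the variances of $S$ and $N$ are at most $\mathbb EN$. We apply Chebyshev's inequality in three cases.

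* Under shifted Laplace noise with $\mathbb EN\ge4M$, we have $\Pr[N\le2M]\le4/\mathbb EN\le1/M$.
* Under shifted Laplace noise with $\mathbb EN<4M$, (6) gives $\mathbb ES\le1/n\le\tau/2$. Thus $\Pr[S>\tau]\le16M/\tau^2$.
* Under $q$, we have $\mathbb EN=M$, and (7) gives $\mathbb ES\ge3\tau/2$. Thus $\Pr[y\notin A]\le1/M+4M/\tau^2$.

All three bounds are $O(1/\theta)$. They remain so if the two thresholds defining $A$ are rounded to integers. ∎

**Theorem 7.** *Fix $\epsilon>0$ and $\delta\in[0,1)$. Let $\lambda_n>0$ satisfy $\lambda_n^2=2\ln n-5\ln\ln n+x_n$.*

1. *If $x_n\to+\infty$, then $\Delta_n(\ell_1\to\varphi_{\lambda_n})\to\delta$.*
2. *If $x_n\to-\infty$, then $\Delta_n(\ell_1\to\varphi_{\lambda_n})\to1$. This limit is attained by query programs of polynomial size with one output bit.*

*Proof.* First let $x_n=x$ be constant. Theorem 5 and (5) give
$$\limsup\Delta_n\le\delta+\tfrac12(1+e^\epsilon)\sqrt{e^{18\theta}-1},$$
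which tends to $\delta$ as $x\to+\infty$.

If $C/\theta\le\frac12-\beta$, then Lemma 6 shows that $D=(1+\mathbf 1_A)/2$ is a detector for $\ell_1$ with power at least $1-C/\theta$. By Lemma 3,
$$\liminf\Delta_n\ge1-(1+e^\epsilon)C/\theta,$$
which tends to $1$ as $x\to-\infty$. Lemma 2 extends these bounds from constant $x$ to the sequences in the statement. ∎

## 7 Replacing Gaussian Noise by Laplace Noise

In this section $q=\ell_\lambda$. We show that a mixture of shifts of $\varphi$ can reproduce the frequencies of $q$ up to about $\sqrt{2\ln\lambda}$, and that a detector can exploit all higher frequencies.

### 7.1 A mixture

**Lemma 8.** *Fix $s\in(0,\frac14]$ and put $\omega=(1-s^2)\sqrt{2\ln\lambda}$. For all large $\lambda$ there is a mixture $m$ of shifts of $\varphi$ with*
$$\sup|q/m-1|=O(1/\lambda),\qquad\chi^2(q,m)\le\frac{2+o(1)}{3\pi(\lambda\omega)^3}.$$

*Proof.* Constants may depend on $s$. Consider the even kernel
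$$K(x)=\frac{\sin\omega x}{\pi x}\,e^{-s^2x^2/2}=\frac1{2\pi}\int_{-\omega}^{\omega}e^{iax-s^2x^2/2}\,da .$$
For complex $\xi$,
$$\hat K(\xi)=\frac1{s\sqrt{2\pi}}\int_{-\omega}^{\omega}e^{-(\xi-a)^2/(2s^2)}\,da .$$
Extending this integral to the whole line would give $1$. Since $\omega^2/(2s^2)\ge14\ln\lambda$, it follows that
$$\hat K(0)=1+O(\lambda^{-14}),\qquad\hat K(i/\lambda)=1+O(\lambda^{-14}).\tag{8}$$
We take $m=q*K/\hat K(0)$.

*Positivity of the mixing measure.* Define the real function
$$\kappa(x)=\frac1{2\pi\sqrt{1-s^2}}\int_{-\omega}^{\omega}\exp\Big(\frac{a^2+2iax-s^2x^2}{2(1-s^2)}\Big)da .$$
Completing the square gives $\hat\kappa(\xi)e^{-\xi^2/2}=\hat K(\xi)$. Hence $K=\varphi*\kappa$ and $\int\kappa=\hat K(0)$. By the choice of $\omega$,
$$|\kappa(x)|\le\omega\lambda^{1-s^2}e^{-s^2x^2/2}.$$
Since $|q(x-y)/q(x)-1|\le e^{|y|/\lambda}-1$, every integrable $f$ satisfies
$$\sup_x\Big|\frac{(q*f)(x)}{q(x)}-\int f\Big|\le\int|f(y)|\,(e^{|y|/\lambda}-1)\,dy.\tag{9}$$
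For $f=\kappa$, the right side is $O(\omega\lambda^{-s^2})=o(1)$. Thus $\nu=q*\kappa/\hat K(0)$ is a probability density for large $\lambda$, and $m=\varphi*\nu$.

For $f=K$, the right side of (9) is $O(1/\lambda)$, because $|K(y)|\le e^{-s^2y^2/2}/(\pi|y|)$. This proves the first estimate.

*The distance.* Let $d=q-q*K$. By Plancherel's theorem,
$$\|d\|^2=\frac1{2\pi}\int\frac{(1-\hat K(\xi))^2}{(1+\lambda^2\xi^2)^2}\,d\xi,\qquad\text{where }1-\hat K(\xi)=\Pr[|\xi+sG|>\omega].$$
For $|\xi|\le\omega/2$ this probability is $O(\lambda^{-7/2})$, so that range contributes $O(\omega\lambda^{-7})$. In the remaining range substitute $\xi=\omega y$. The probability tends to $\mathbf 1_{|y|>1}$ almost everywhere, and dominated convergence gives
$$\|d\|^2\le\frac{1+o(1)}{2\pi\lambda^4\omega^3}\int_{|y|>1}y^{-4}\,dy=\frac{1+o(1)}{3\pi\lambda^4\omega^3}.$$

On $|x|\le\sqrt\lambda$ we have $1/q(x)\le(2+o(1))\lambda$. For $x>\sqrt\lambda$, the ratio $q(x-y)/q(x)$ equals $e^{y/\lambda}$ when $y\le x$, and is smaller otherwise. Therefore
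$$\Big|\frac{(q*K)(x)}{q(x)}-\hat K(i/\lambda)\Big|\le\int_{\sqrt\lambda}^\infty|K(y)|e^{y/\lambda}dy=O(\lambda^{-14}).$$
By (8) and symmetry, $|d|=O(\lambda^{-14})\,q$ on $|x|>\sqrt\lambda$. Combining the two regions,
$$\int\frac{d^2}{q}\le\frac{2+o(1)}{3\pi(\lambda\omega)^3}.$$
Finally, $q-m=d+O(\lambda^{-14})\,q$ and $m=(1+o(1))q$, both uniformly. The same bound therefore holds for $\chi^2(q,m)$. ∎

This already gives a guarantee for finite $n$. A small increase in the budget allows the additional error to be very small.

**Proposition 9.** *There are absolute constants $C,\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and $0<\gamma<\frac12$, and put*
$$W=\frac{n}{\lambda^3(\ln\lambda)^{3/2}},\qquad a=C\Big(W+\sqrt{W\ln(1/\gamma)}+\frac{\ln(1/\gamma)}\lambda\Big).$$
*If $P$ has $n$ marked samples and is robustly $(\epsilon,\delta)$-private under $\varphi$, then $P_{\ell_\lambda}$ is $(\epsilon+2a,\ e^a\delta+(1+e^{\epsilon+a})\gamma)$-private.*

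*Proof.* Take $m$ from Lemma 8 with $s=\frac14$. The variable $\ln(q/m)$ is bounded by $O(1/\lambda)$. Expanding the logarithm shows that its mean and second moment are $O(\chi^2(q,m))=O(W/n)$ under both $m$ and $q$. By Bernstein's inequality, $|\ln(q^n/m^n)|\le a$ except with probability $\gamma$ under either product law. Hence every $f:\mathbb R^n\to[0,1]$ satisfies $\mathbb E_{q^n}f\le e^a\,\mathbb E_{m^n}f+\gamma$, and likewise with $q$ and $m$ exchanged. Apply these two inequalities to the two sides of the privacy inequality for $P_m$ from Lemma 1. ∎

For the exact limit we use a standard consequence of local asymptotic normality [16], with its proof.

**Lemma 10.** *Let $q,m$ be densities depending on $n$, with $\sup|q/m-1|\to0$ and $\limsup n\chi^2(q,m)\le\mu_0^2$ for a constant $\mu_0\ge0$. If $T_n:\mathbb R^n\to[0,1]$ satisfies $\mathbb E_{m^n}T_n\ge\beta$, then*
$$\liminf\mathbb E_{q^n}T_n\ge\Phi(\Phi^{-1}(\beta)-\mu_0).$$

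*Proof.* Pass to a subsequence that attains the lower limit and along which $n\chi^2(q,m)\to\sigma^2$, with $0\le\sigma\le\mu_0$. Put $r=q/m-1$. Under $m^n$, the variables $r(z_i)$ are centred and uniformly $o(1)$. Thus $\sum r(z_i)$ converges in law to $\sigma G$, and $\sum r(z_i)^2\to\sigma^2$ in probability. The likelihood ratio $L=\prod(1+r(z_i))$ therefore converges in law to $e^{\sigma G-\sigma^2/2}$.

Let $\alpha=e^{\sigma\Phi^{-1}(\beta)-\sigma^2/2}$. Since $LT_n\ge\alpha T_n-\max(\alpha-L,0)$,
$$\mathbb E_{q^n}T_n\ge\alpha\beta-\mathbb E_{m^n}\max(\alpha-L,0).$$
The last integrand is a bounded continuous function of $L\ge0$. Its expectation tends to $\alpha\beta-\Phi(\Phi^{-1}(\beta)-\sigma)$, which proves the claim. ∎

### 7.2 A detector

Now let $\lambda\sim c\,n^{1/3}/\sqrt{\ln n}$ with $0<c<\infty$. Since $\ln\lambda\sim\frac13\ln n$,
$$\frac{2n}{3\pi\big(\lambda\sqrt{2\ln\lambda}\big)^3}\longrightarrow\frac{\sqrt{3/2}}{\pi c^3}=\mu^2.\tag{10}$$

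The detector sums a rapidly oscillating function placed at the corner of $q$. Its behaviour must be controlled for every shift $t$, including shifts that move all samples to the corner. It therefore falls back on a fair coin when the samples near the corner are too numerous or have the wrong variance.

**Lemma 11.** *Fix a rational $\eta\in(0,1)$ and put $\tau=(1-\eta)\Phi^{-1}(1-\beta)$. For all large $n$ there is a detector for $\varphi$. Its power against $q$ tends to $\Phi(\tau+\mu_1)$, where $\mu_1>0$ and $\mu_1^2\ge\mu^2(1-\eta)/(1+\eta)^3$.*

*Proof.* Choose a real, even Schwartz function $h$ whose transform is smooth, nonnegative and compactly supported in $\{|\xi|\ge1\}$, such that
$$\frac{J^2}{\|h\|^2}\ge\frac{1-\eta}{3\pi},\qquad\text{where }J=\frac1{2\pi}\int\hat h(\xi)\,\xi^{-2}d\xi.$$
To obtain $\hat h$, approximate $\xi^{-2}\mathbf 1_{|\xi|\ge1}$ in $L^2$. For that function the ratio equals $1/(3\pi)$. Constants below may depend on $c$, $\eta$ and $h$.

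Put $\omega=(1+\eta)\sqrt{2\ln\lambda}$ and $R=\lceil\lambda^\eta\rceil$. Since $h$ decays faster than every power, for large $n$ there is a rational step function $\psi$ with at most $n^4$ steps, supported on $[-R,R]$, such that
$$\sup_y|\psi(y)-h(\omega y)|\le n^{-2}.$$
We have $\lambda\omega\asymp n^{1/3}$. Parseval's identity and a change of variable give
$$\mathbb E_q\psi=\frac1{2\pi}\int\frac{\hat h(\xi)\,d\xi}{1+\lambda^2\omega^2\xi^2}+O(n^{-2})\sim\frac{J}{(\lambda\omega)^2},\qquad\mathbb E_q\psi^2\sim\frac{\|h\|^2}{2\lambda\omega}.\tag{11}$$
Let $v=n'\,\mathbb E_q\psi^2\asymp n^{2/3}$ and $M=3nR/\lambda$. For $y\in\mathbb R^{n'}$ define
$$S=\sum_i\psi(y_i),\qquad V=\sum_i\psi(y_i)^2,\qquad N=\#\{i:|y_i|\le3R\}.$$
Let $w(x_1,x_2)=\max\{0,\min\{1-|x_1-1|/\eta,\ 2-x_2\}\}$. This function takes values in $[0,1]$ and extends continuously to $[0,\infty]^2$. Evaluating it at $(V/v,N/M)$, set
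$$D=w\cdot\mathbf 1[S>-\tau\sqrt v\,]+(1-w)/2.$$
For any independent coordinates $y_i$,
$$\operatorname{Var}V=O(\mathbb EV),\qquad\operatorname{Var}N\le\mathbb EN.\tag{12}$$

*Power.* Under $q^{n'}$ we have $\mathbb EV=v$ and $\mathbb EN\le M$. Since $v,M\to\infty$, (12) shows that $w\to1$ in probability. By (10) and (11), $\operatorname{Var}S\sim v$ and $\mathbb ES/\sqrt v\to\mu_1>0$, where
$$\mu_1^2=\lim\frac{2nJ^2}{\|h\|^2(\lambda\omega)^3}\ge\frac{1-\eta}{(1+\eta)^3}\,\mu^2.$$
The summands of $S$ are uniformly bounded, so the central limit theorem gives $\mathbb ED\to\Phi(\tau+\mu_1)$.

*One shifted Gaussian.* The transform of $h(\omega\,\cdot)$ vanishes on $(-\omega,\omega)$, and its $L^1$ norm is $\int\hat h$. Fourier inversion therefore gives, uniformly in $t\in\mathbb R$,
$$|\mathbb E\psi(t+G)|=O(e^{-\omega^2/2}+n^{-2})=O(\lambda^{-1-2\eta}).\tag{13}$$
If $|t|>2R$, the left side is at most $n^{-2}$ for large $n$, because $\psi$ vanishes outside $[-R,R]$. If $|t|\le2R$, then $\Pr[|t+G|\le3R]\ge\frac12$. So when $y=z+t$ with $z\sim\varphi^{n'}$, at most $2\,\mathbb EN$ indices satisfy $|t_i|\le2R$, and
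$$|\mathbb ES|\le O(\lambda^{-1-2\eta})\,\mathbb EN+1/n.\tag{14}$$

*All shifts.* Suppose that Definition 4 fails for infinitely many $n$, and choose a violating shift for each. Pass to a subsequence along which $\mathbb EV/v\to x_1$ and $\mathbb EN/M\to x_2$ in $[0,\infty]$. By (12), $V/v\to x_1$ and $N/M\to x_2$ in probability. Hence $w\to w_0:=w(x_1,x_2)$ in probability.

If $w_0=0$, then $\mathbb ED\to\frac12$. Otherwise $|x_1-1|<\eta$ and $x_2<2$. In that case (14) gives
$$|\mathbb ES|=O(n\lambda^{-2-\eta})=O(n^{1/3}\lambda^{-\eta}\ln n)=o(\sqrt v).$$
By (13), $\operatorname{Var}S=\mathbb EV-O(n\lambda^{-2})\sim x_1v$. The summands are independent and uniformly bounded, so Lindeberg's theorem applies. It yields
$$\mathbb ED\to w_0\,\Phi(\tau/\sqrt{x_1})+(1-w_0)/2.$$
Here $0<\tau/\sqrt{x_1}<\Phi^{-1}(1-\beta)$. In both cases the limit lies in $[\frac12,1-\beta)$, which is inside the open interval $(\beta,1-\beta)$. This contradicts the choice of shifts.

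None of these limits changes if $v$, $M$ and $\tau\sqrt v$ are rounded to integers and $D$ is rounded to $\lceil\log_2n\rceil$ binary digits. Thus $D$ can be implemented as described after Lemma 3. ∎

### 7.3 The limiting loss

**Theorem 12.** *Fix $\epsilon>0$ and $\delta\in[0,1)$, and suppose that $\lambda_n\sqrt{\ln n}/n^{1/3}\to c\in[0,\infty]$. If $0<c<\infty$, then*
$$\lim_{n\to\infty}\Delta_n(\varphi\to\ell_{\lambda_n})=1-(1+e^\epsilon)\,\Phi\!\left(\Phi^{-1}\!\Big(\frac{1-\delta}{1+e^\epsilon}\Big)-\frac{(3/2)^{1/4}}{\sqrt\pi\,c^{3/2}}\right).$$
*The limit is $1$ if $c=0$, and $\delta$ if $c=\infty$. For $c<\infty$ it is attained by query programs of polynomial size with one output bit.*

*Proof.* Let $0<c<\infty$. For the upper bound, choose for each $n$ any robustly private program, adjacent pair and set of outputs. Let $T_n$ be the corresponding function from Section 5.1, and let $m$ be the mixture from Lemma 8. Lemma 1 gives $\mathbb E_{m^n}T_n\ge\beta$. By (10),
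$$\limsup n\chi^2(q,m)\le\mu^2/(1-s^2)^3.$$
Apply Lemma 10 and then let $s\to0$. We obtain $\liminf\mathbb E_{q^n}T_n\ge\Phi(\Phi^{-1}(\beta)-\mu)$. The choices were arbitrary, so (4) bounds $\limsup\Delta_n$ by the stated value.

For the lower bound, Lemmas 3 and 11 give
$$\liminf\Delta_n\ge1-(1+e^\epsilon)\,\Phi(-\tau-\mu_1).$$
As $\eta\to0$, we have $-\tau\to\Phi^{-1}(\beta)$ and $\liminf\mu_1\ge\mu$. The two bounds agree.

The stated value tends to $1$ as $c\to0$ and to $\delta$ as $c\to\infty$. The remaining cases therefore follow from Lemma 2 and the inequalities $\delta\le\Delta_n\le1$. ∎

## 8 Related Work

Barthe et al. [2] identified a decidable class of Laplace programs with finite input and output domains. Bhusal et al. [1] showed that privacy of loop-free programs with Gaussian samples is decidable outside a finite set of error parameters. Their benchmarks prompted our question. Gaussian versions of the Sparse Vector Technique and Noisy Max have also been analysed individually [6, 11]. Such analyses use the structure of the algorithm and can give better constants than a bound that covers all programs.

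The closest work is that of Lou, Bresler and Pananjady. In [9] they transform a Laplace observation with unknown mean into an approximately Gaussian one, with error exponentially small in the variance. They apply this to post-process the Laplace mechanism. The use of identity (2) to pass from Laplace to Gaussian noise is their idea. Our Lemma 4 adds the $\chi^2$ estimate that locates the threshold, and Lemma 6 shows that the threshold cannot be improved. In [10] they transform Gaussian observations into a range of smooth location families at polylogarithmic cost. Theorem 12 shows that a single corner in the target density makes the cost of preserving privacy polynomial. Related conversions from discrete Laplace noise appear in [12, 13].

Comparing location families through convolution is classical in the theory of statistical experiments [15]. Correcting a density before smoothing it, as in Lemma 8, is a familiar technique in approximation by Gaussian mixtures [18]. We are not aware of earlier lower bounds for replacing noise inside arbitrary private programs, or of an earlier derivation of the rate $n^{1/3}/\sqrt{\ln n}$ or the limit (1).

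## 9 Conclusions and Future Work

For robustly private programs and fixed $(\epsilon,\delta)$, we determined the asymptotic worst-case cost of exchanging Laplace and Gaussian noise in $n$ sampling statements. Gaussian noise can replace Laplace noise at a scale factor just below $\sqrt{2\ln n}$. The reverse replacement needs a factor of order $n^{1/3}/\sqrt{\ln n}$, and (1) gives its exact limiting loss.

Three questions remain. We have not determined the limiting loss in Theorem 7 when $x_n$ converges. Our detectors use growing counters, and programs with a bounded number of control states and comparison registers may have smaller exchange rates. Finally, a procedure for checking robust privacy would let a verifier apply Theorem 5 and Proposition 9 automatically.

## References

[1] B. Bhusal, R. Chadha, A. P. Sistla, M. Viswanathan. Approximate algorithms for verifying differential privacy with Gaussian distributions. CCS 2025.

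[2] G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. LICS 2020.

[3] R. Chadha, A. P. Sistla, M. Viswanathan, B. Bhusal. Deciding differential privacy of online algorithms with multiple variables. CCS 2023.

[4] Y. Wang, Z. Ding, D. Kifer, D. Zhang. CheckDP: An automated and integrated approach for proving differential privacy or finding precise counterexamples. CCS 2020.

[5] Z. Ding, Y. Wang, G. Wang, D. Zhang, D. Kifer. Detecting violations of differential privacy. CCS 2018.

[6] Y. Zhu, Y.-X. Wang. Improving sparse vector technique with Rényi differential privacy. NeurIPS 2020.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[8] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 2014.

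[9] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[10] M. Lou, G. Bresler, A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

[11] J. Lebensold, D. Precup, B. Balle. On the privacy of selection mechanisms with Gaussian noise. AISTATS 2024.

[12] M. Gupte, M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS 2010.

[13] Q. Hillebrand, J. Imola, R. Pagh, S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.

[14] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[15] E. N. Torgersen. Comparison of translation experiments. *Annals of Mathematical Statistics* 43, 1972.

[16] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

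[17] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 1964.

[18] W. Kruijer, J. Rousseau, A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics* 4, 2010.
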